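# A Short Proof of Bootstrap Consistency for Generalization Error Bounds in Time Series

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lunde and Shalizi (2017) showed that the circular block bootstrap consistently estimates the distribution of the gap between a forecaster's test and training errors, for a β-mixing source and a Hadamard differentiable estimator. We give a short proof of their theorem. The effect of fitting the model cancels between the two errors, leaving a difference of sample means. One fourth-moment inequality, proved by counting, controls the remainder for the sample and the resample alike. We quote no limit theorem for dependent empirical processes or for the bootstrap. The proof needs no smoothness of the loss in the data, and it allows every block length $b\to\infty$ with $b=o(t)$.

## 1. Introduction

A forecaster sees a stretch $Y_1,\dots,Y_t$ of a stationary process, fits a model to it, and wants to know how well that model will predict what comes next. Say the loss depends on chunks $Z_i=(Y_i,\dots,Y_{i+d-1})$, of which $n=t-d+1$ are observed, and let $\hat\theta_t$ be the fitted parameter. The optimism of the training error is measured by

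$$
\hat\eta=\frac1n\sum_{i=n+1}^{2n}L(Z_i,\hat\theta_t)-\frac1n\sum_{i=1}^{n}L(Z_i,\hat\theta_t).
$$

Developing a proposal of McDonald [12], Lunde and Shalizi [11] imitate $\hat\eta$ by a statistic $\eta^*$ computed from two block-bootstrap resamples. Their main theorem [11, Theorem 3.3] states that, given the data, $\sqrt n(\eta^*-\mathbb E^*\eta^*)$ has the same limiting distribution as $\sqrt n(\hat\eta-\mathbb E\hat\eta)$. The model may be mis-specified.

We reprove this theorem from three observations.

1. Fitting the model perturbs the loss function by $n^{-1/2}g_t$, and the same $g_t$ enters both errors. If $g_t$ is asymptotically tight, the law of large numbers makes it cancel.
2. A negligible remainder can be handled without conditioning on the data. Unconditionally, a resample is the original series with random weights independent of it, and the block structure plays no part in tightness.
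3. The β-mixing coefficient bounds a *sum* of covariances over the cells of a partition, however many cells there are. Fourth moments therefore give tightness in every dimension.

Beyond basic probability, we use the scalar central limit theorems of Lyapunov and Ibragimov, the textbook tightness criterion, and the ordinary delta method.

### 1.1. Related work

The only earlier proof we know is that of [11]. It first establishes joint convergence of the training and test empirical processes, using the theorem of Arcones and Yu [1] and a central limit theorem for mixing triangular arrays. It then applies Radulović's conditional limit theorem for the bootstrap empirical process [14] and the bootstrap delta method. The last step requires differentiating a multivariate Stieltjes integral, which brings in Hardy–Krause variation and smoothness of $L$ in $z$. We need none of these steps.

Our argument also settles two points in the statement that this route leaves open. Radulović's theorem requires $b=O(t^\rho)$ for some $\rho<1/2$, whereas the statement allows $b\asymp\sqrt t$. Also, the delta method centers the statistics at zero, whereas the statement centers them at their means.

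Our tools have precedents. Removing an estimated function by covering its rescaled error with finitely many balls is an argument of van der Vaart and Wellner [19, Theorem 2.3]. Unconditional treatment of bootstrap processes appears in the proof of the bootstrap delta method [18, Section 3.9], and is developed by Bücher and Kojadinovic [3, 4]. Their multiplier theorem [3, Theorem 2.1] is the result closest to our Lemma 3.8; it assumes a dimension-dependent α-mixing rate and a bandwidth $O(t^{1/2-\varepsilon})$. Writing a block resample through weights is standard [2].

Cutting a product moment at its largest time gap is a classical device [6, 15], as is the dyadic decomposition of orthants [5, 15]. The bootstrap limit theorem for a mean is well known [9, 10, 13], and we include its short proof. Our contribution is to combine these ideas through the weighted inequality of Lemma 3.4.

## 2. The Estimator

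Let $P$ and $F$ be the law and distribution function of $Z_1$ on $\mathcal Z=[-M,M]^d$, and write $Qf=\int f\,dQ$. The training and test measures are

$$
P_t=\frac1n\sum_{i=1}^n\delta_{Z_i},\qquad \tilde P_t=\frac1n\sum_{i=n+1}^{2n}\delta_{Z_i}.
$$

The fitted parameter is a plug-in estimate $\hat\theta_t=\hat\theta(F_t)$, where $F_t$ is the distribution function of $P_t$.

### 2.1. The Circular Block Bootstrap (CBB)

Place $1,\dots,t$ on a circle, and let $B_i$ be the arc of $b$ consecutive indices starting at $i$. Draw $I_1,I_2,\dots$ uniformly from the circle, independently of each other and of $Y$. List the indices in $B_{I_1},B_{I_2},\dots$ in order and keep the first $m$. The resample consists of the corresponding chunks, with subscripts of $Y$ read modulo $t$. We allow any $m$ with $t-d\le m\le t$, which covers each convention in [11].

### 2.2. Computing the Generalization Error Bound

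Draw a training resample and a test resample, independently given the data. Call their empirical measures $P_t^*$ and $\tilde P_t^*$, and let $F_t^*$ be the distribution function of $P_t^*$. With $\Lambda(A)=L(\cdot,\hat\theta(A))$, the two statistics are

$$
\hat\eta=(\tilde P_t-P_t)\Lambda(F_t),\qquad \eta^*=(\tilde P_t^*-P_t^*)\Lambda(F_t^*). \tag{1}
$$

The bound of [11] is the training error plus the conditional $1-\alpha$ quantile of $\eta^*$.

## 3. Main Results

### 3.1. Preliminaries

**Definition 3.1 (β-mixing coefficient).** For a stationary sequence $X$ and $k\ge0$, $\beta_X(k)$ is the total variation distance (the supremum over events) between the joint law of $(X_i)_{i\le0}$ and $(X_i)_{i\ge k}$ and the product of their laws.

Thus, if $h$ is a function of two such pieces with $|h|\le c$, making the pieces independent changes $\mathbb Eh$ by at most $2c\beta_X(k)$. We call this *decoupling*.

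**Definition 3.2 (Tangential Hadamard derivative).** A map $\phi$ from a subset of a normed space to a normed space is Hadamard differentiable at $x$, tangentially to $\mathbb D_0$, if there is a continuous linear map $\phi'$ with

$$
\frac{\phi(x+\tau_jh_j)-\phi(x)}{\tau_j}\to\phi'(h)
$$

whenever $0<\tau_j\to0$, $h_j\to h\in\mathbb D_0$, and $x+\tau_jh_j$ lies in the domain of $\phi$.

The space $\ell^\infty(\mathcal Z)$ of bounded functions carries the norm $\|\cdot\|_\infty$, and $\|X\|_4=(\mathbb EX^4)^{1/4}$. The symbols $\mathbb E$ and $\rightsquigarrow$ refer to the data and the block starts jointly, while $\mathbb E^*$ averages over the block starts alone.

For real variables, $X_t\rightsquigarrow_*X$ means that $\sup_h|\mathbb E^*h(X_t)-\mathbb Eh(X)|\to0$ in probability, the supremum being over 1-Lipschitz $h$ with $|h|\le1$. Adding a term $\rho_t$ that tends to zero in unconditional probability does not affect this, since $\mathbb E^*\min(|\rho_t|,2)\to0$ in mean.

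For bounded Borel $f$, put

$$
\sigma_f^2=\sum_{k\in\mathbb Z}\operatorname{Cov}(f(Z_0),f(Z_k)).
$$

Let $\mathbb G$ be the tight centered Gaussian element of $\ell^\infty(\mathcal Z)$ with covariance $\sum_{k\in\mathbb Z}\operatorname{Cov}(1\{Z_0\le z\},1\{Z_k\le z'\})$. Its existence is part of Lemma 3.8. So that (1) defines random variables, we take $\hat\theta$ to be defined at $F_t$ and $F_t^*$, and the fitted losses to be jointly measurable in $z$ and the sample.

**Theorem 3.3.** *Let $Y$ be strictly stationary with values in $[-M,M]$. Let $\Theta$ be a subset of a normed space and $L$ a bounded function on $\mathcal Z\times\Theta$, Borel in $z$. Let $\hat\theta:\mathcal A\subset\ell^\infty(\mathcal Z)\to\Theta$, with $F\in\mathcal A$ and $\theta_0=\hat\theta(F)$. Assume:*

- **C1.** $\sum_k(k+1)^2\beta_Y(k)<\infty$.
- **C2.** $b\to\infty$ *and* $b/t\to0$.
- **C3.** *The map $\theta\mapsto L(\cdot,\theta)\in\ell^\infty(\mathcal Z)$ is Hadamard differentiable at $\theta_0$, tangentially to $\hat\theta'(\mathbb D_0)$, with $\mathbb D_0$ as in C4.*
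- **C4.** *The map $\hat\theta$ is Hadamard differentiable at $F$, tangentially to a set $\mathbb D_0$ containing $0$ and almost every path of $\mathbb G$.*

*Then, with $f_0=L(\cdot,\theta_0)$,*

$$
\sqrt n(\hat\eta-\mathbb E\hat\eta)\rightsquigarrow\mathcal N(0,2\sigma_{f_0}^2),\qquad
\sqrt n(\eta^*-\mathbb E^*\eta^*)\rightsquigarrow_*\mathcal N(0,2\sigma_{f_0}^2).
$$

*The same limits hold without the centering terms.*

*Remark 1.* This contains the theorem of [11], which further assumes that $b=O(\sqrt t)$ and that $f_0$ has bounded mixed partial derivatives. That paper asks for "appropriate" tangent sets without naming them. C3 and C4 name the sets its chain rule and delta method require, and any linear space carrying $\mathbb G$ qualifies as $\mathbb D_0$. Remark 2 treats sets that omit $0$.

### 3.2. Proof of Main Theorem

Throughout, $t$ is large and $C$ denotes constants that do not depend on $t$. Since $\beta_Z(k)\le\beta_Y(k-d+1)$ for $k\ge d$, the sequence $Z$ also satisfies C1.

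We begin by putting the sample and the resample in a common form. Let $w_i$ count the occurrences of $i$ among the first $n$ listed indices. It is a sum of independent indicators, one per block, with mean $n/t\le1$. Its factorial moments are therefore at most $1$, and so $\mathbb Ew_i^4\le15$. Consider

$$
\frac1n\sum_{i=1}^tw_i\delta_{Z_i},\qquad w_i\ge0,\quad\sum_iw_i=n,\quad\mathbb Ew_i^4\le15,\quad w\text{ independent of }Y. \tag{2}
$$

This differs from $P_t^*$ only through the resample size and the $d-1$ chunks that wrap around. The total variation distance is at most $(d+\sum_{i>n}w_i)/n$, which is $O(1/t)$ in $L^4$. Hence, in proving Lemmas 3.6 and 3.8, we may take $P_t^*$ to equal (2). The measure $P_t$ has the form (2) as well, with $w_i=1\{i\le n\}$.

The following inequality is the basis of the proof.

**Lemma 3.4.** *Let $X$ be stationary and satisfy C1. Let $f_a\ge0$ be finitely many measurable functions with $\sum_af_a\le1$ and $\mathbb Ef_a(X_0)\le\delta$, and put $\xi_{a,i}=f_a(X_i)-\mathbb Ef_a(X_0)$. If $(w_1,\dots,w_N)$ is independent of $X$ and $\mathbb Ew_i^4\le15$, then*

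$$
\sum_a\mathbb E\Big(\sum_{i=1}^Nw_i\xi_{a,i}\Big)^4\le C\big(N+N^2\sqrt\delta\big),
$$

*where $C$ depends only on $\beta=\beta_X$.*

*Proof of Lemma.* Put $c_a(k)=\mathbb E\xi_{a,0}\xi_{a,k}$. For any choice of signs, $\sum_a\pm f_a(X_0)f_a(X_k)$ is bounded by $1$, so decoupling gives $\sum_a|c_a(k)|\le2\beta(k)$. Also $|c_a(k)|\le\mathbb Ef_a(X_0)^2\le\delta$, and hence $|c_a(k)|\le\sqrt{2\delta\beta(k)}$.

Take $i_1\le i_2\le i_3\le i_4$ with successive gaps $k_1,k_2,k_3$, the largest being $k$. The variable

$$
h=\sum_a\xi_{a,i_1}\xi_{a,i_2}\xi_{a,i_3}\xi_{a,i_4}
$$

satisfies $|h|\le\sum_a|\xi_{a,i_1}|\le2$. Decouple it at a largest gap. The resulting mean is $0$ for an outer gap and $\sum_ac_a(k_1)c_a(k_3)$ for the middle one. In either case,

$$
|\mathbb Eh|\le4\beta(k)+2\sqrt{2\delta\beta(k_1)}\,\beta(k_3). \tag{3}
$$

Now expand the fourth powers. The weights factor out by independence, and $\mathbb E|w_{i_1}w_{i_2}w_{i_3}w_{i_4}|\le15$ by Hölder's inequality. So the quantity to be bounded is at most $4!\cdot15$ times the sum of (3) over ordered quadruples.

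At most $3N(k+1)^2$ quadruples have largest gap $k$, and at most $N^2$ have a given pair $(k_1,k_3)$. The claim follows from C1, which also gives $\sum_k\sqrt{\beta(k)}<\infty$ by Cauchy–Schwarz. $\square$

In particular, rescaling a single bounded $f$ into $[0,1]$ gives

$$
\Big\|\sum_{i=1}^N\big(f(Z_i)-Pf\big)\Big\|_4\le C\|f\|_\infty\sqrt N. \tag{4}
$$

We next treat sample means, using the classical central limit theorem for bounded mixing sequences.

**Proposition 3.5 (Ibragimov [7]; see [8, Theorem 18.5.4]).** *If $Z$ is stationary with $\sum_k\beta_Z(k)<\infty$ and $f$ is bounded and Borel, then the series $\sigma_f^2$ converges absolutely. Moreover, $\sqrt n(P_t-P)f$ has variance tending to $\sigma_f^2$ and converges in distribution to $\mathcal N(0,\sigma_f^2)$.*

Here and below, $\mathcal N(0,0)$ is the point mass at zero, and that case follows from Chebyshev's inequality.

**Lemma 3.6.** *Assume C1 and C2, and let $f$ be bounded and Borel.*

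*(a) $\sqrt n(P_t-P)f$ and $\sqrt n(\tilde P_t-P)f$ converge jointly to independent $\mathcal N(0,\sigma_f^2)$ variables.*

*(b) $\sqrt n(P_t^*-P_t)f\rightsquigarrow_*\mathcal N(0,\sigma_f^2)$.*

*Proof of Lemma.* We may assume $Pf=0$.

(a) Each variable converges by Proposition 3.5. Deleting the first $r=\lceil n^{1/4}\rceil$ terms of the second changes it by $O(n^{-1/4})$. After this deletion, the joint law is within $\beta_Z(r)\to0$ of the product of its marginals.

(b) Put $K=\lfloor n/b\rfloor$ and

$$
\bar f=\frac1t\sum_{i=1}^tf(Z_i)=P_tf+O(1/t),\qquad T_i=\frac1{\sqrt b}\sum_{j\in B_i}f(Z_j).
$$

Then

$$
\sqrt n(P_t^*f-\bar f)=\sqrt{b/n}\,\sum_{j=1}^K\big(T_{I_j}-\sqrt b\,\bar f\big)+\rho_t,
$$

where $\rho_t$ is the contribution of the last, incomplete block. An arc consists of at most two intervals. Hence (4) gives $\mathbb ET_i^4\le C$, $\|\bar f\|_4\le C/\sqrt t$ and $\|\rho_t\|_4\le C\sqrt{b/t}\to0$.

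Given $Y$, the $T_{I_j}$ are independent and identically distributed. Their mean is $\sqrt b\,\bar f=o_P(1)$ and their fourth moment is $t^{-1}\sum_iT_i^4=O_P(1)$. We claim that their second moment, $t^{-1}\sum_iT_i^2$, tends to $\sigma_f^2$ in probability.

The fewer than $b$ blocks that wrap around contribute $O(b/t)$ in mean. For the other blocks, $\mathbb ET_i^2=\mathbb ET_1^2\to\sigma_f^2$. Their covariances $\operatorname{Cov}(T_i^2,T_j^2)$ are always bounded by $C$. When $|i-j|\ge2b$, decoupling bounds them by $Cb^2\beta_Z(b)$, because $T_i^2\le Cb$. The contribution of these blocks therefore has variance at most $C\{b/t+b^2\beta_Z(b)\}$, which tends to zero by C1 and C2. This proves the claim.

Since $K\to\infty$ and $Kb/n\to1$, the conditional variance of the main term tends to $\sigma_f^2$ in probability. The conditional fourth moments of its summands add up to $O_P(1/K)$. Every subsequence thus has a further subsequence along which Lyapunov's theorem applies almost surely, and (b) follows. $\square$

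To pass from means to distribution functions, we use the standard criterion.

**Proposition 3.7 (van der Vaart [17, Theorem 18.14]).** *Let $X_t$ be processes with bounded paths on a set $S$, whose finite-dimensional distributions converge. Suppose that for each $\varepsilon>0$ there is a finite partition of $S$ such that, for all large $t$, the outer probability that $X_t$ oscillates by more than $\varepsilon$ on some cell is at most $\varepsilon$. Then $X_t$ converges weakly in $\ell^\infty(S)$ to a tight limit.*

**Lemma 3.8.** *Under C1 and C2,*

$$
\sqrt n(F_t-F)\rightsquigarrow\mathbb G,\qquad\sqrt n(F_t^*-F)\rightsquigarrow\sqrt2\,\mathbb G
$$

*in $\ell^\infty(\mathcal Z)$, and the supremum norms of both processes are bounded in $L^4$.*

*Proof of Lemma.* Write $P_t^*-P=(P_t^*-P_t)+(P_t-P)$ and condition on $Y$ in the characteristic function. Lemma 3.6 then gives $\sqrt n(P_t^*-P)f\rightsquigarrow\mathcal N(0,2\sigma_f^2)$. Taking $f$ to be a linear combination of orthant indicators, here and in Lemma 3.6(a), identifies the finite-dimensional limits.

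It remains to prove the partition condition and the moment bound for the distribution function of

$$
\nu=n^{-1/2}\sum_{i=1}^tw_i(\delta_{Z_i}-P),\qquad w\text{ as in (2)}.
$$

For this we may assume that $Y_i$ is uniform on $(0,1)$. Indeed, let $H$ be its distribution function, take independent uniform variables $V_i$, independent of everything else, and set $U_i=(1-V_i)H(Y_i-)+V_iH(Y_i)$. This is the usual distributional transform [16]: $U_i$ is uniform and, almost surely, $Y_i\le y$ exactly when $U_i\le H(y)$. The sequence $U$ is stationary with $\beta_U(k)\le\beta_Y(k)$ for $k\ge1$. The process for $Y$ at $z$ equals the process for $U$ at $(H(z_1),\dots,H(z_d))$, so both properties pass from $U$ to $Y$.

For $j\in\{0,1,\dots\}^d$, let $\mathcal D_j$ be the partition of $(0,1]^d$ into half-open boxes with sides $2^{-j_1},\dots,2^{-j_d}$. Put

$$
|j|=\max_aj_a,\qquad\Delta_j=\max_{R\in\mathcal D_j}|\nu(R)|,\qquad J=\lceil\log_2t\rceil.
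$$

The marginals are uniform, so each box has probability at most $2^{-|j|}$. Applying Lemma 3.4 to the indicators of the boxes gives

$$
\mathbb E\Delta_j^4\le C\big(t^{-1}+2^{-|j|/2}\big)\le C2^{-|j|/2}\qquad\text{for }|j|\le J. \tag{5}
$$

For $u\in[0,1]^d$ and $q\ge0$, obtain $u^{(q)}$ by rounding each coordinate down to a multiple of $2^{-q}$, and set $u^{(-1)}=0$. The boxes

$$
R_j=\prod_{a=1}^d\big(u_a^{(j_a-1)},u_a^{(j_a)}\big]
$$

are disjoint, and each $R_j$ is empty or belongs to $\mathcal D_j$. Those with $|j|\le q$ have union $(0,u^{(q)}]$.

The leftover set $E=(0,u]\setminus(0,u^{(J)}]$ is covered by $d$ slabs of probability $2^{-J}$, one from each $\mathcal D_{Je_a}$, where $e_a$ is the $a$th unit vector. Since $\nu+\sqrt nP$ is a positive measure,

$$
-d\sqrt n\,2^{-J}\le\nu(E)\le\sum_{a=1}^d\Delta_{Je_a}+d\sqrt n\,2^{-J}.
$$

Note that $\sqrt n\,2^{-J}\le2^{-J/2}$, and that at most $(r+1)^d$ indices have $|j|=r$. For $-1\le q<J$, (5) therefore yields

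$$
\Big\|\sup_u\big|\nu(0,u]-\nu(0,u^{(q)}]\big|\Big\|_4
\le2\sum_{q<|j|\le J}\|\Delta_j\|_4+d\,2^{-J/2}
\le C\sum_{r>q}(r+1)^d2^{-r/8},
$$

with $C$ independent of $q$. The case $q=-1$ is the moment bound. The right side tends to zero as $q\to\infty$, so partitioning by the value of $u^{(q)}$ and using Markov's inequality verifies the condition of Proposition 3.7. $\square$

We can now show that the effect of fitting cancels. Differentiability enters only here.

**Proposition 3.9 (Delta method, van der Vaart [17, Theorem 20.8]).** *Let $\phi$ be Hadamard differentiable at $x$ tangentially to $\mathbb D_0$, and let $X_t$ take values in its domain. If $r_t\to\infty$ and $r_t(X_t-x)\rightsquigarrow X$, with $X$ taking values in $\mathbb D_0$, then $r_t(\phi(X_t)-\phi(x))\rightsquigarrow\phi'(X)$.*

**Lemma 3.10.** *Assume C1–C4. Let $G_t$ be $F_t$ or $F_t^*$, let $Q_t$ be any of $P_t,\tilde P_t,P_t^*,\tilde P_t^*$, and put $g_t=\sqrt n\{\Lambda(G_t)-\Lambda(F)\}$. Then $\mathbb E|(Q_t-P)g_t|\to0$.*

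*Proof of Lemma.* Composing the limits in C3 and C4 shows that $\Lambda$ is Hadamard differentiable at $F$, tangentially to $\mathbb D_0$. By Lemma 3.8 and Proposition 3.9, with $r_t=\sqrt n$ or $\sqrt{n/2}$, the functions $g_t$ converge weakly to a tight limit. Like each $g_t$, that limit lies in the closed subspace of Borel functions.

Fix $\varepsilon>0$. By tightness and the portmanteau theorem, there are finitely many bounded Borel functions $f_a$ such that, for large $t$, $g_t$ is uniformly within $\varepsilon$ of one of them with inner probability at least $1-\varepsilon$. On that event,

$$
|(Q_t-P)g_t|\le2\varepsilon+\max_a|(Q_t-P)f_a|.
$$

The maximum tends to zero in probability by Lemma 3.6. Hence $(Q_t-P)g_t\to0$ in probability.

To obtain convergence in mean, we show that

$$
\|\Lambda(A)-\Lambda(F)\|_\infty\le C\|A-F\|_\infty\qquad\text{for all }A\in\mathcal A. \tag{6}
$$

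If not, there are $A_j$ with $\|\Lambda(A_j)-\Lambda(F)\|_\infty>j^2\|A_j-F\|_\infty$. Since $L$ is bounded, $\tau_j=j\|A_j-F\|_\infty\to0$. Also $h_j=(A_j-F)/\tau_j\to0\in\mathbb D_0$. The difference quotients of Definition 3.2 must then tend to zero, yet their norms exceed $j$. This proves (6).

Consequently $|(Q_t-P)g_t|\le C\sqrt n\|G_t-F\|_\infty$, which is bounded in $L^4$ by Lemma 3.8. Uniform integrability finishes the proof. $\square$

*Proof of Theorem 3.3.* Substitute $\Lambda(G_t)=f_0+n^{-1/2}g_t$ in (1). By Lemma 3.10,

$$
\sqrt n\,\hat\eta=\sqrt n(\tilde P_t-P_t)f_0+\rho_t,\qquad
\sqrt n\,\eta^*=\sqrt n(\tilde P_t^*-P_t^*)f_0+\rho_t^*,
$$

where $\mathbb E|\rho_t|\to0$ and $\mathbb E|\rho_t^*|\to0$.

The first leading term converges to $\mathcal N(0,2\sigma_{f_0}^2)$ by Lemma 3.6(a). Given the data, the second is the difference of two independent copies of $\sqrt n(P_t^*-P_t)f_0$. By Lemma 3.6(b), it converges conditionally to the same law. This proves the uncentered limits.

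Finally, the first leading term has mean zero and the second has conditional mean zero. So $|\sqrt n\,\mathbb E\hat\eta|\le\mathbb E|\rho_t|\to0$, and $|\sqrt n\,\mathbb E^*\eta^*|\le\mathbb E^*|\rho_t^*|\to0$ in probability. The centered limits follow. $\blacksquare$

*Remark 2.* The condition $0\in\mathbb D_0$ was used only for (6). Without it, the remainders still vanish in probability and the uncentered limits hold. These are the limits that the delta method in [11] addresses.

The centered statement, however, can then fail. Let $d=1$, let the $Y_i$ be independent and uniform on $[-1,1]$, and let $L(z,\theta)=1-\theta(z)$ for Borel indicator functions $\theta$. For a distribution function $A$, let $\hat\theta(A)$ be the indicator of its set of atoms if $A(0)=1/2$, and zero otherwise. This map has derivative zero tangentially to $\{h:h(0)\ne0\}$, a set that carries $\mathbb G$. Here $\hat\eta=1\{F_t(0)=1/2\}$ almost surely, so $\sqrt n\,\hat\eta\to0$ in probability. But $\sqrt n\,\mathbb E\hat\eta$ vanishes for odd $n$ and tends to $\sqrt{2/\pi}$ along even $n$, so the centered statistic has no limit law.

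### 3.3. Application of the main theorem to AR($p$) models

The leading example of [11] is least-squares autoregression. Take $d=p+1$, write $z=(x,y)$ with $x\in\mathbb R^p$, and let $L(z,\theta)=(y-\theta^\top x)^2$ on a compact set $\Theta\subset\mathbb R^p$. For a distribution function $A$ on $\mathcal Z$, let $\hat\theta(A)$ be a measurably chosen minimizer of $\int L\,dA$.

**Corollary 3.11.** *Suppose that $\Sigma=\int xx^\top dF$ is invertible and that $\Sigma^{-1}\int xy\,dF$ is interior to $\Theta$. Then C1 and C2 imply the conclusions of Theorem 3.3.*

*Proof.* The loss is a polynomial in $\theta$ with bounded coefficients, which gives C3. Since $M-z_a=\int_{-M}^M1\{z_a\le s\}\,ds$, Fubini's theorem expresses the first and second moments of $A$ as affine functionals of $A$, continuous in the supremum norm. Near $F$, the estimator $\hat\theta(A)=(\int xx^\top dA)^{-1}\int xy\,dA$ is a smooth function of these moments. This gives C4. $\square$

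## 4. Discussion

To first order, the procedure bootstraps the mean of the single series $L(Z_i,\theta_0)$. The derivative of the estimator does not appear in the limit, and the conditions on the block length are needed only for the scalar result in Lemma 3.6(b).

The same lemmas identify the coverage of the bound. For the risk $P\Lambda(F_t)$ of the fitted model, they give $\sqrt n(P-P_t)\Lambda(F_t)\rightsquigarrow\mathcal N(0,\sigma_{f_0}^2)$, with half the variance in Theorem 3.3. When $\sigma_{f_0}>0$, the bound therefore covers the test error with limiting probability $1-\alpha$. It covers the risk with limiting probability $\Phi(\sqrt2\,\Phi^{-1}(1-\alpha))$, where $\Phi$ is the standard normal distribution function. At $\alpha=0.05$ this is about $0.99$.
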